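\documentclass[pra,aps,onecolumn,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Exponentially many predictions from one quantum regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a linear model stored in a quantum state can be used for exponentially many predictions, although it cannot be cloned and every prediction is a measurement. When the inputs are unknown quantum states, known online methods need about $\sqrt T$ copies of the model for $T$ predictions. Our algorithm takes $\mathrm{polylog}(T)$ copies of the model, once, and $\mathrm{polylog}(T)$ copies of each input. With high probability it answers every input to a given accuracy before the next one arrives, even if the inputs are chosen by an adversary who knows its entire history. In dimension $N$, its memory and its time per prediction are $\mathrm{polylog}(T)\log N$. The model is protected by a chain of replaceable proxies assembled from earlier inputs. The method extends to all pairwise overlaps in an adaptive stream of states. Conversely, we prove that with a constant number of copies per input every algorithm has only a polynomial lifetime.
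\end{abstract}

\maketitle

\section{Introduction}

A machine learning model is trained once and consulted many times. An image classifier that took weeks to fit may go on to label billions of pictures, and this reuse justifies the cost of training. In linear regression the model is a vector of weights and a prediction is its inner product with a new input. On a classical computer, reading the weights leaves them as they were.

Quantum algorithms for regression behave differently. Wiebe, Braun and Lloyd \cite{wbl} used quantum matrix inversion \cite{hhl} to prepare a state whose amplitudes are the weights. Since amplitudes are expensive to read, Schuld, Sinayskiy and Petruccione (SSP) \cite{ssp} proposed to go directly to the prediction. They take both the training data and the new input as quantum states, and obtain the answer from a swap test in time logarithmic in the dimension $N$. For classical data with sampling access, such low-rank algorithms were later matched classically up to polynomial factors \cite{tang,chia}, so data that arrive as quantum states are their natural domain.

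In that domain, however, the swap test uses up the model, and $T$ predictions cost $T$ times as many copies of the training data. The model cannot be replaced in advance by a classical record, because estimating the overlap of two separately measured states takes $\Omega(\sqrt N)$ copies \cite{all}. A related effect is the degradation of a quantum reference frame, for which Bartlett et al.\ found a lifetime quadratic in the size of the frame \cite{brst}. Monr\`as, Sent\'is and Wittek showed that a learner whose answer on one input is unaffected by the other inputs reduces, in the limit of many inputs, to one that measures its training set first \cite{msw}.

The main tool for reusing a state is shadow tomography \cite{aaronson,bo}, which has been suggested for trained quantum models \cite{ye}. Chen, O'Donnell, Pelecanos and Wright (COPW) \cite{copw} estimate $T$ adaptively chosen observables of a $d$-dimensional state to accuracy $\epsilon$ from
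\[
O\big(\min\{\sqrt T\,\epsilon^{-2},\ \log T\sqrt{\log d}\,\epsilon^{-3}\}\big)
\]
copies. The logarithmic bound needs classical descriptions of the observables, as do methods based on classical shadows \cite{hkp,precollected}. An unknown input state comes with no such description. One can instead treat the model and all inputs as a single state with known swap observables, but then $d=N^{T+1}$ and both bounds are at least $\sqrt T$. Jeronimo, Huang and Liu \cite{jhl} removed the dimension from offline shadow tomography, and Ref.~\cite{onemany} addresses the running time for a given list of observables. The method of Ref.~\cite{jhl} yields all predictions from polylogarithmically many copies, but only through a collective measurement on all $T$ inputs. These must be fixed in advance and held in quantum memory before the first answer is given.

This Article shows that a quantum model can be reused much as a classical one is. The inputs are answered one at a time and may depend on the earlier answers. No promise is made about them, and with high probability all answers are accurate. The number of copies, the memory and the time per prediction are all polylogarithmic in $T$. The idea is that an input can seriously disturb the model only if it overlaps with it, and such an input is itself material for a substitute. The substitute also wears out. We therefore keep a chain of substitutes, each calibrated against its predecessor, in the way that working standards protect a primary standard in metrology.

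Several ingredients have earlier sources. We measure disturbance by counting excitations, following Pickl \cite{pickl} and COPW. They bound the mean of a global count by the total number of threshold crossings. That number is of order $T$ here, so we prove an exponential bound for each stored state in terms of its own crossings. This is a quantum counterpart of individual charging in the sparse vector technique \cite{kms}. Each substitute is trained as a perceptron \cite{novikoff}, and learning a hidden vector from an adversary's own queries also appears in classical robust streaming \cite{glwyz}. The extension to kernel matrices uses a standard online matrix learner \cite{hks,bansal}.

\section{Repeated prediction with linear regression}

Let the rows of $\mathbf X\in\mathbb R^{M\times N}$ be the training inputs and let $\mathbf y\in\mathbb R^M$ contain their targets. For $0<\lambda\le1$, the weights and the prediction for a new input $\mathbf x_t$ are
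\begin{equation}
\mathbf w=(\mathbf X^{\top}\mathbf X+\lambda)^{-1}\mathbf X^{\top}\mathbf y,
\qquad \tilde y_t=\mathbf x_t^{\top}\mathbf w .
\label{eq:pred}
\end{equation}
As in SSP, the squared entries of each of $\mathbf X,\mathbf y,\mathbf x_t$ sum to one. Unregularised least squares is included. If all nonzero singular values $\sigma$ of $\mathbf X$ are at least $\sigma_{\min}$, then $\lambda=\epsilon\sigma_{\min}^3$ changes each prediction by at most $\epsilon$, since $|1/\sigma-\sigma/(\sigma^2+\lambda)|\le\lambda/\sigma^3$.

Let $\ket{\psi_{\mathbf a}}$ have the entries of $\mathbf a$ as amplitudes, on basis states orthogonal to a reserved state $\ket0$. The sign of $\mathbf a$ cannot be observed from copies of $\ket{\psi_{\mathbf a}}$. We therefore take the data in the format of the amended swap test of SSP,
\[
\ket{\chi_{\mathbf a}}=(\ket0+\ket{\psi_{\mathbf a}})/\sqrt2 .
\]

Prediction will be reduced to the following task. A machine receives $k$ copies of an unknown state $\omega$ on $\mathbb C^N$, the \emph{model}. In round $t=1,\dots,T$ it receives $k$ fresh copies of an unknown state $\rho_t$ and must estimate $\tr(\omega\rho_t)$ before the next round. All states may be mixed. The inputs are \emph{adaptive}: $\rho_t$ may depend on $\omega$ and on the \emph{history}, which consists of all previous coin flips and measurement outcomes of the machine. We count arbitrary one- and two-qubit gates and arithmetic operations at unit cost. Throughout, $0<\epsilon,\delta\le1/2$ and
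\[
\ell=\log\frac{2T}{\epsilon\delta}.
\]

\begin{theorem}\label{thm:main}
There is an algorithm with $k=O(\ell^{12}\epsilon^{-7})$ which, with probability at least $1-\delta$, estimates $\tr(\omega\rho_t)$ within $\epsilon$ in every one of $T$ adaptive rounds. Its memory and its worst-case time per round are $\poly(\ell/\epsilon)\log N$.
\end{theorem}

At fixed accuracy and confidence, $k$ copies thus last for $\exp(\Omega(k^{1/12}))$ predictions in any dimension. The errors of different rounds are correlated, so repeating an input does not give unlimited precision.

\begin{corollary}\label{cor:reg}
Suppose that $\poly(\ell/\lambda\epsilon)$ copies of $\ket{\chi_{\mathbf X}}$ and $\ket{\chi_{\mathbf y}}$ are supplied once, and as many copies of $\ket{\chi_{\mathbf x_t}}$ in round $t$. Then all $T$ adaptive predictions \eqref{eq:pred} can be computed within $\epsilon$ with probability at least $1-\delta$. The training time, the memory and the time per prediction are $\poly(\ell/\lambda\epsilon)\log(NM)$.
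\end{corollary}

Kernel methods compare a new input with all earlier ones. Every state then has to serve as a model for the rest of the stream, and this is also possible.

\begin{theorem}\label{thm:kernel}
Let adaptive states $\rho_1,\dots,\rho_T$ each be delivered once, in $O(\ell^{14}\epsilon^{-8})$ copies. There is an algorithm which, with probability at least $1-\delta$, estimates in every round $t$ all overlaps $\tr(\rho_i\rho_t)$, $i<t$, within $\epsilon$. It uses $T^2\poly(\ell/\epsilon)\log N$ gates and $\poly(T,\ell/\epsilon)$ classical operations.
\end{theorem}

The number of copies per input has to grow with $T$, even for a much easier task.

\begin{theorem}\label{thm:limit}
Consider a joint measurement on $k_0$ copies of $\omega$ and $k$ copies of each of $\rho_1,\dots,\rho_T$, in dimension $N\ge20k_0k$. Suppose that for all pure states, and for each $t$ separately, it estimates $\tr(\omega\rho_t)$ within $1/5$ with probability at least $2/3$. Then
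\[
T\le24\,(58k_0)^{3k}.
\]
\end{theorem}

For constant $k$ the lifetime is therefore polynomial in the size of the model, and in Theorem~\ref{thm:main} one needs $k=\Omega(\log T/\log\log T)$.

Finally, Theorem~\ref{thm:main} has a consequence for classical data in the white-box model \cite{whitebox}, where inputs are chosen with complete knowledge of the machine.

\begin{corollary}\label{cor:white}
Let unit vectors $\mathbf w,\mathbf x_1,\dots,\mathbf x_T\in\mathbb R^N$ be displayed classically, one at a time, to a machine that carries only its memory from one to the next. Each $\mathbf x_t$ may depend on $\mathbf w$ and on a complete description of the machine's current state. Then $\poly(\ell/\epsilon)\log N$ qubits suffice to estimate all $\mathbf x_t^{\top}\mathbf w$ within $\epsilon$ with probability at least $1-\delta$. A classical randomised machine needs $\Omega(N)$ bits for $\epsilon=\delta=1/3$.
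\end{corollary}

For one input this separation is a form of quantum fingerprinting \cite{bcww}. The new point is that it survives exponentially many uses. It does not apply to classical machines that can keep their coins secret.

\section{The reusable prediction algorithm}

The algorithm first turns the training data into copies of a model state (Step A). From then on, its only measurement on stored states is a threshold test for combinations of overlaps (Step B). It uses these tests to calibrate a chain of proxies on each input (Step C), reads the answer from the last proxy, and replaces proxies on a fixed schedule (Step D). Step E gives the extension to kernel matrices. Errors and costs are analysed in Sec.~\ref{sec:analysis}.

\subsection{State preparation}

This step is needed only for Corollary~\ref{cor:reg}. The reflection $R_{\mathbf a}=2\ket{\chi_{\mathbf a}}\bra{\chi_{\mathbf a}}-1$ exchanges $\ket0$ and $\ket{\psi_{\mathbf a}}$. The state $\ket{\psi_{\mathbf X}}$ has a feature register and a row register, and its reduced state on the feature register is $\mathbf X^{\top}\mathbf X$.

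We use two results from Ref.~\cite{gslw}. Two uses of $R_{\mathbf X}$ and a swap give a unitary with $\mathbf X^{\top}\mathbf X$ as a block. For a real polynomial $P$ bounded by $1/2$ on $[-1,1]$, an efficiently computable circuit with $O(\deg P)$ uses of that unitary and its inverse has $P(\mathbf X^{\top}\mathbf X)$ as a block.

Put $\xi=\lambda\epsilon/36$. By Jackson's theorem there is such a $P$ of degree $O(1/\lambda\xi)$ that is uniformly within $\xi$ of $\lambda/(4\lambda+4|z|)$. Let $\mathcal U$ apply $R_{\mathbf X}$, then the circuit for $P$ on the feature register, and then $R_{\mathbf y}$ on the row register. The component of $\mathcal U\ket0$ in which the row register and the ancillas are zero has amplitudes $P(\mathbf X^{\top}\mathbf X)\mathbf X^{\top}\mathbf y$. This vector is within $\xi$ of $\lambda\mathbf w/4$. With an additional flag qubit, the ideal model is
\[
\ket\Omega=(\ket0\ket0+\ket1\,\mathcal U\ket0)/\sqrt2 .
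\]
We obtain $\rho_t$ from $\ket{\chi_{\mathbf x_t}}$ by flagging its nonzero basis states and padding with zeros. Then
\begin{equation}
\bra\Omega\rho_t\ket\Omega=\tfrac14(1+z_t)^2,
\qquad |z_t|\le\tfrac12,\qquad |z_t-\lambda\tilde y_t/4|\le\xi .
\label{eq:decode}
\end{equation}

Density matrix exponentiation implements a controlled $R_{\mathbf a}$ to diamond-norm error $\eta$ from $O(1/\eta)$ copies of $\ket{\chi_{\mathbf a}}$ and as many partial swaps \cite{lmr,kimmel}. Hence $O((\deg P)^2/\xi)$ copies of the training states give a state $\omega$ within trace norm $\xi$ of $\ket\Omega\bra\Omega$. Repeating this on fresh training copies produces independent copies of the same mixed state $\omega$.

\subsection{Testing overlaps}

For Hermitian matrices write $\ip uv=\tr(uv)$ and $\|u\|^2=\ip uu$, so that every state has norm at most one. Put $\rho_0=\omega$ and $k=2n$. Arrange the stored copies in $n$ columns, each containing a left and a right copy of every stored state. Let $S^{(a)}_{ij}$ swap the left copy of $\rho_i$ with the right copy of $\rho_j$ in column $a$. On undisturbed copies its expectation is $\ip{\rho_i}{\rho_j}$, also for $i=j$.

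A \emph{test} is specified by a threshold $\tau$ and real coefficients with $\sum_{ij}|c_{ij}|\le1$. Its value is
\[
v=\sum_{ij}c_{ij}\ip{\rho_i}{\rho_j},
\]
and it \emph{involves} the states that occur with a nonzero coefficient. Independently in each column, choose $B_a=\operatorname{sgn}(c_{ij})S^{(a)}_{ij}$ with probability $|c_{ij}|$, and $B_a=0$ with the remaining probability. For a parameter $\beta$ fixed below, set
\[
A=\frac1n\sum_{a=1}^nB_a,\qquad \Gamma=e^{\beta(A-\tau)/2}.
\]
The test acts like a detector that fires at rate $\Gamma^2$ and is watched until it fires or one unit of time has passed. Its Kraus operators are
\begin{equation}
\text{silence: }\ e^{-\Gamma^2/2},
\qquad
\text{click: }\ \Gamma e^{-s\Gamma^2/2}\quad(0\le s\le1).
\label{eq:kraus}
\end{equation}
They are complete because $e^{-\Gamma^2}+\int_0^1\Gamma^2e^{-s\Gamma^2}ds=1$.

To implement the test, run the $n$ swap tests coherently and add their signed results in a counter, which holds $nA\in\{-n,\dots,n\}$. On the counter, the click operation is entrywise multiplication by a positive semidefinite matrix. It therefore has a representation by at most $2n+1$ diagonal Kraus operators. Apply this measurement, and then uncompute the counter and the swap tests. The cost is $O(n\log N)+\poly(n)$ gates. The copies remain in memory after either outcome.

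We call a test \emph{sound} with tolerance $\zeta$ if it clicks and $v\ge\tau-\zeta$, or is silent and $v\le\tau+\zeta$. To test an expression $v$ with $\sum|c_{ij}|\le\Lambda$ \emph{with thresholds} $(v_-,v_+)$, divide it by $\Lambda$ and take $\tau=(v_-+v_+)/2\Lambda$. Provided that
\begin{equation}
v_+-v_-\ge2\Lambda\zeta,
\label{eq:gap}
\end{equation}
a sound click implies $v\ge v_-$ and a sound silence implies $v\le v_+$.

\subsection{Calibrating the proxies}

Set
\begin{equation}
H=\lceil\log_2(T+1)\rceil,\qquad
\gamma=\frac{\epsilon}{8H},\qquad
m=\Big\lceil\frac5{\gamma^2}\Big\rceil,\qquad
\zeta=\frac{\gamma^2}{144H}.
\label{eq:par}
\end{equation}
A \emph{chain} consists of $u_0=\omega$ and proxies $u_1,\dots,u_H$, which are initially zero. Each proxy is a formal real combination of earlier inputs. The machine stores the coefficients classically and keeps the copies of the inputs that occur. Write $d_h=u_{h-1}-u_h$.

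A \emph{call} of the chain on an input $\rho$ begins with the following sweep.
\begin{enumerate}
\item For $h=1,\dots,H$, test $-\ip{d_h}{u_h}$ with thresholds $(1/H,2/H)$. On a click, multiply each of $u_h,\dots,u_H$ by $1-\gamma$.
\item For $h=1,\dots,H$ and $\sigma=\pm1$, test $\sigma\ip{d_h}{\rho}$ with thresholds $(\gamma,2\gamma)$. On a click, add the term $\sigma\gamma\rho$ to each of $u_h,\dots,u_H$.
\end{enumerate}
A click in either part is a \emph{calibration click of tier $h$}. After its update the sweep starts again from the beginning. Calibration ends when a whole sweep is silent.

The second part makes neighbouring proxies agree on the input. The first keeps their norms from growing along the chain. Since all later proxies are updated together, a correction at one tier does not enlarge the difference at any other.

\subsection{Reading out and renewing the proxies}

The call ends with a \emph{readout}, which is a sequence of tests of $\pm\ip{u_H}{\rho}$ stopped at the first click. For Theorem~\ref{thm:main}, go through the positive values $g=1,\,1-\epsilon/4,\,1-\epsilon/2,\dots$ and test $\ip{u_H}{\rho}$ with thresholds $(g-\epsilon/4,g+\epsilon/4)$. Output the first $g$ that clicks, or $0$ if none does.

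After every $m$-th readout click the chain is \emph{reset}. At the $r$-th reset, let $2^\nu$ be the largest power of two dividing $r$, and set
\[
u_{H-\nu}=\dots=u_H=0 .
\]
Thus $u_H$ is cleared at every reset, $u_{H-1}$ at every second reset, and so on. The copies of an input that no longer occurs in any proxy are measured in the computational basis and erased.

\subsection{Estimating the kernel matrix}
\label{sec:kernelalg}

For Theorem~\ref{thm:kernel} all states stay in memory. We cannot afford a readout click for every pair, so we guess each overlap classically and only check the guess.

A \emph{learner} keeps a real symmetric matrix $Y$, initially zero, and guesses the entries of $e^Y$. Put $\eta=\epsilon/16$ and let $E_{ij}$ be the matrix units. To correct entry $(i,j)$ in direction $\sigma$, the learner adds $\eta\sigma(E_{ij}+E_{ji})$ to $Y$. Then, as long as some $(e^Y)_{aa}>2$, it subtracts $\eta E_{aa}$.

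Each state has a count, initially zero, and a \emph{level} $\lfloor\text{count}/6m\rfloor$. For each level $p$ we keep a learner of size $T_p=\lfloor T/2^p\rfloor$. A state that reaches level $p$ is assigned a row of this learner and a new chain in which it is the model. It keeps both when its level rises further.

To estimate $\ip{\rho_i}{\rho_j}$ for $i\ne j$, proceed as follows.
\begin{enumerate}
\item Name the two states so that the level $p$ of $\rho_j$ is at most that of $\rho_i$. Let $g$ be the guess of learner $p$.
\item Call the level-$p$ chain of $\rho_i$ on the input $\rho_j$. As readout, test $\sigma\ip{u_H}{\rho_j}$ with thresholds $(\sigma g+\epsilon/2,\sigma g+3\epsilon/4)$ for $\sigma=\pm1$.
\item If the call contained any click, increase the count of $\rho_j$ by one.
\item If the readout was silent, output $g$. Otherwise correct learner $p$ in the direction $\sigma$ that clicked, and return to 1.
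\end{enumerate}

\section{Runtime analysis}
\label{sec:analysis}

\subsection{Disturbance of the stored states}

We first show that the number of copies is governed by the number of clicks per state. The total number of tests and of states enters only logarithmically.

\begin{lemma}\label{lem:wear}
Consider a procedure that receives at most $T'$ adaptive states and makes at most $J$ tests. Between tests it may measure and erase all copies of a state. Let $\ell_0=\ln(7JT'/\delta)$, and suppose that in every run each state is involved in at most $L$ clicks, where $L\ge\ell_0$. There is an absolute constant $C$ such that, for $0<\zeta\le1$,
\[
\beta=2\ell_0/\zeta\qquad\text{and}\qquad n\ge C\,\ell_0^{3/2}L^{1/2}\zeta^{-3},
\]
all tests are sound with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Purify every copy. Given the history, the stored registers and the purifying systems are described by a unit vector $\phi$. Let $e_{i,a}$ project onto the orthogonal complement of the initial purified state of the two copies of $\rho_i$ in column $a$. These projectors commute, and $W_i=\sum_ae_{i,a}$ counts the disturbed columns of $\rho_i$.

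\emph{The effect of one test.} Fix $i$ and put $D=e^{\theta W_i}$, where $1/n\le\theta\le1/\beta$. Note that $\beta\ge1$. Fix the choices $B_a$ of a test, and let a prime denote conjugation by $D$. In operator norm,
\[
B_a'=DB_aD^{-1}=B_a+\theta[e_{i,a},B_a]+O(\theta^2).
\]
With $b=\beta/2n\le1$, this gives
\[
e^{bB_a'}e^{-bB_a}
=1+\int_0^be^{sB_a'}(B_a'-B_a)e^{-sB_a}\,ds
=1+b\theta[e_{i,a},B_a]+O(b\theta^2+b^2\theta).
\]
The same expansion holds for $e^{-bB_a}e^{bB_a'}$, and its error term is $O(\beta^2\theta^2/n)$. Up to a scalar, $\Gamma$ is the tensor product of the $e^{bB_a}$. Multiplying over the columns, we find that $U=\Gamma'\Gamma^{-1}$ and $V=\Gamma^{-1}\Gamma'$ are both of the form
\[
1+Z+O(\beta^2\theta^2),\qquad Z=b\theta\sum_a[e_{i,a},B_a].
\]
The operator $Z$ is anti-Hermitian and has norm at most $\beta\theta$. Hence there is an absolute constant $C_1\ge1$ such that, with $\mu=C_1\beta^2\theta^2$,
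\begin{equation}
U^\dagger U\le1+\mu,\qquad \tfrac12\big(VU+(VU)^\dagger\big)\ge1-\mu .
\label{eq:UV}
\end{equation}
Choose $\theta=\beta^{-1}\sqrt{\ell_0/3C_1L}$, so that $\mu=\ell_0/3L\le1/3$. This $\theta$ lies in the required range if $C$ is large enough.

Let $f(s)=De^{-s\Gamma^2/2}\phi$, which satisfies $\dot f=-\frac12\Gamma'^2f$. Since $\Gamma'^2=\Gamma VU\Gamma$ and $\Gamma'=U\Gamma$, Eq.~\eqref{eq:UV} yields
\[
\frac{d}{ds}\|f\|^2\le-(1-\mu)\|\Gamma f\|^2,
\qquad
\|\Gamma'f\|^2\le(1+\mu)\|\Gamma f\|^2 .
\]
We integrate and use $(1-\mu)/(1+\mu)\ge e^{-3\mu}$ to obtain
\begin{equation}
\|De^{-\Gamma^2/2}\phi\|^2
+e^{-3\mu}\int_0^1\|D\Gamma e^{-s\Gamma^2/2}\phi\|^2\,ds
\le\|D\phi\|^2 .
\label{eq:super}
\end{equation}
The integral does not depend on the Kraus representation of the click.

\emph{The accumulated disturbance.} Let $\kappa_i$ be the number of clicks so far that involve $\rho_i$. Consider the process $e^{-3\mu\kappa_i}\|D\phi\|^2$, defined to be $1$ before $\rho_i$ arrives and $0$ after it is erased. It equals $1$ on arrival. By Eq.~\eqref{eq:super}, a test involving $\rho_i$ does not increase it in conditional expectation. Any other measurement commutes with $D$ and preserves it in conditional expectation. The arrival of another state, however chosen, leaves it unchanged. The process is therefore a supermartingale.

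Fix a position in the sequence of tests, and count all quantities below as zero in runs that do not reach it. Just before this test, $\E\|D\phi\|^2\le e^{3\mu L}=e^{\ell_0}$, where only runs with $\rho_i$ in memory contribute. Put $K=\ell_0/\theta$, and let $\Pi$ project onto the subspace where $W_i\le K$ for all stored states. Markov's inequality and a union bound give
\begin{equation}
\E\|(1-\Pi)\phi\|^2\le T'e^{\ell_0-2\theta K}=T'e^{-\ell_0}.
\label{eq:lowwear}
\end{equation}

\emph{Accuracy on weakly disturbed states.} Put $\alpha=\zeta/14$. For large enough $C$ we have $\alpha^2n\ge12K\ge\ell_0$. Fix the history before the test, and hence its coefficients and its value $v$.

Let $\pi=(1-e_{i,a})(1-e_{j,a})$ and $\bar S=S_{ij}^{(a)}-\ip{\rho_i}{\rho_j}$. Then $\pi\bar S\pi=0$, and $\bar S$ has operator norm at most $2$. For every vector $x$,
\[
|x^\dagger\bar Sx|
\le4\|\pi x\|\,\|(1-\pi)x\|+2\|(1-\pi)x\|^2
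\le\alpha\|x\|^2+\frac6\alpha\|(1-\pi)x\|^2 .
\]
Also $1-\pi\le e_{i,a}+e_{j,a}$. Set $q_i=\sum_j(|c_{ij}|+|c_{ji}|)$, so that $\sum_iq_i\le2$. Averaging over the fresh choice of $B_a$ gives
\[
\pm(\E B_a-v)\le\alpha+\frac6\alpha\sum_iq_ie_{i,a}.
\]
Since $e^z\le1+z+z^2$ for $|z|\le1$, it follows that
\[
\E\,e^{\pm\alpha(B_a-v)}
\le1+5\alpha^2+6\sum_iq_ie_{i,a}
\le\exp\Big(5\alpha^2+6\sum_iq_ie_{i,a}\Big).
\]
The choices in different columns are independent, and inequalities between positive operators are preserved under tensor products. Therefore
\[
\Pi\,\big(\E\,e^{\pm\alpha n(A-v)}\big)\,\Pi
\le e^{5\alpha^2n+12K}\,\Pi\le e^{6\alpha^2n}\,\Pi .
\]
Let $F$ be the spectral projector onto $|A-v|>7\alpha=\zeta/2$. Markov's inequality gives $\E\|F\Pi\phi\|^2\le2e^{-\alpha^2n}\le2e^{-\ell_0}$. Averaging over histories and using Eq.~\eqref{eq:lowwear},
\[
\E\|F\phi\|^2\le2\,\E\|F\Pi\phi\|^2+2\,\E\|(1-\Pi)\phi\|^2\le(4+2T')e^{-\ell_0}.
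\]

It remains to consider the range of $1-F$, on which $|A-v|\le\zeta/2$. If $v<\tau-\zeta$, a click has probability at most $e^{-\beta\zeta/2}=e^{-\ell_0}$ there. If $v>\tau+\zeta$, silence has probability at most $\exp(-e^{\ell_0})\le e^{-\ell_0}$. For other $v$ both outcomes are sound. Thus the test is unsound with probability at most $(5+2T')e^{-\ell_0}\le\delta/J$, and a union bound over the tests completes the proof.
\end{proof}

\subsection{Counting the clicks}

The rest of the upper bound is deterministic. For $1\le h\le H$, the resets that clear $u_h$ divide the life of a chain into intervals, which we call \emph{$h$-periods}. Each $h$-period with $h<H$ consists of at most two $(h+1)$-periods.

\begin{lemma}\label{lem:chain}
Suppose that all tests of a chain are sound and that it is reset fewer than $2^H$ times.
\begin{enumerate}
\item[(a)] At the end of each calibration, $|\ip{\omega-u_H}{\rho}|\le\epsilon/4$.
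\item[(b)] Each $h$-period contains at most $m$ calibration clicks of tiers $1,\dots,h$ together. Every proxy has at most $m$ terms, and the total number of calibration clicks exceeds the number of readout clicks by at most $m$.
\item[(c)] The model is involved in at most $2m$ clicks. A call causes its input to be involved in at most $5mH$ clicks, present and future, and in none if the call itself contains no click.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) After a silent sweep, $|\ip{d_h}{\rho}|\le2\gamma$ for every $h$. Now use $\sum_hd_h=\omega-u_H$ and $2\gamma H=\epsilon/4$.

(b) Put $\Phi_h=\sum_{j\le h}\|d_j\|^2$. Whenever the first part of a sweep is silent, we have $\ip{d_j}{u_j}\ge-2/H$ for all $j$, and hence
\[
\|u_{j-1}\|^2\ge\|u_j\|^2+\|d_j\|^2-4/H .
\]
Summing over $j\le h$ and using $\|\omega\|\le1$ gives
\begin{equation}
\|u_h\|^2+\Phi_h\le5\qquad(0\le h\le H).
\label{eq:pyth}
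\end{equation}
Terms are added only when Eq.~\eqref{eq:pyth} holds, and the other operations do not increase the norm of a proxy. So $\|u_h\|\le\sqrt5+\gamma\le3$ at all times.

A tier-$h$ click in the first part replaces $d_h$ by $d_h+\gamma u_h$. This changes $\|d_h\|^2$ by at most $-2\gamma/H+9\gamma^2\le-\gamma^2$. The later differences are multiplied by $1-\gamma$, and the earlier ones are unchanged. A click in the second part replaces $d_h$ by $d_h-\sigma\gamma\rho$. This changes $\|d_h\|^2$ by at most $-2\gamma^2+\gamma^2=-\gamma^2$, and leaves all other differences unchanged.

A reset takes place after a silent sweep, with no update in between. If it clears $u_h,\dots,u_H$, the new value of $\Phi_H$ is $\Phi_{h-1}+\|u_{h-1}\|^2$, which is at most $5$ by Eq.~\eqref{eq:pyth}. Initially $\Phi_H\le1$, so $\Phi_H\le5$ at all times.

Within an $h$-period, $\Phi_h$ is changed only by clicks of tiers $1,\dots,h$, and each lowers it by at least $\gamma^2$. There are thus at most $m$ of them. Only these clicks add terms to $u_h$. After $r$ resets there have been at most $m(r+1)$ calibration clicks and at least $mr$ readout clicks.

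(c) The proxy $u_h$ occurs only in the tests of tiers $h$ and $h+1$, or of tier $H$ and the readout if $h=H$. During an $h$-period there are at most $m$ clicks of tier $h$ and at most $2m$ of tier $h+1$. During an $H$-period there are at most $m$ readout clicks. A term of $u_h$ therefore takes part in at most $3m$ clicks before it is cleared.

A call has at most $m+1$ clicks of its own, and it places its input in at most $H$ proxies, each for its current period only. The total is at most $m+1+3mH\le5mH$. A call without clicks adds no terms. Finally, the model occurs only in tier $1$, and there are at most two $1$-periods.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that all tests are sound. There are at most $T<2^H$ resets, so Lemma~\ref{lem:chain} applies. Write $y=\ip{\omega}{\rho_t}\in[0,1]$. By part (a), a readout click at $g$ implies $y\ge g-\epsilon/2$, and silence at $g$ implies $y\le g+\epsilon/2$. The values of $g$ start at $1$ and are spaced by $\epsilon/4$, so the output is within $3\epsilon/4$ of $y$.

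By part (b), the absolute coefficients of each $u_h$ sum to at most $m\gamma\le6/\gamma$. We may therefore take $\Lambda=72/\gamma^2$ in the first part of a sweep, $\Lambda=12/\gamma$ in the second, and $\Lambda=6/\gamma$ in the readout. The value of $\zeta$ in Eq.~\eqref{eq:par} then satisfies Eq.~\eqref{eq:gap} for all tests, including the readout of Sec.~\ref{sec:kernelalg}. A call uses at most $m+1$ sweeps, so there are $J=O(TmH)$ tests and $\ell_0=O(\ell)$. By part (c), each state is involved in fewer than
\[
L=5mH+\lceil\ell_0\rceil=O(\ell^3/\epsilon^2)
\]
clicks.

Let the algorithm halt if it is about to exceed these bounds on the number of terms or sweeps, or to test a state that already has $L$ clicks. This makes Lemma~\ref{lem:wear} applicable to every run, and it does not happen as long as the tests are sound. Since $1/\zeta=O(\ell^3/\epsilon^2)$, all tests are sound with probability at least $1-\delta$ for
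\[
n=O\big(\ell^{3/2}\cdot\ell^{3/2}\epsilon^{-1}\cdot\ell^9\epsilon^{-6}\big)=O(\ell^{12}\epsilon^{-7}).
\]
At most $mH+2$ states are stored at any time, and a round consists of $O(mH)$ tests. This gives the bounds on memory and time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
Apply Theorem~\ref{thm:main} with accuracy $\xi$ to the states of Step A. Its outputs are within $2\xi$ of the overlaps in Eq.~\eqref{eq:decode}, which lie in $[1/16,9/16]$. Clip each output to this interval and apply $x\mapsto2\sqrt x-1$, whose slope there is at most $4$. This gives $z_t$ within $8\xi$, and hence $\tilde y_t$ within $36\xi/\lambda=\epsilon$. Each of the $k$ copies of $\omega$ costs $O(\lambda^{-2}\xi^{-3})$ training copies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:white}]
While a vector $\mathbf a$ is displayed, the quantum machine prepares copies of $\sqrt{2/3}\,\ket0+\sqrt{1/3}\,\ket{\psi_{\mathbf a}}$. The overlap of model and input is $(2+\mathbf x_t^{\top}\mathbf w)^2/9$, so Theorem~\ref{thm:main} with accuracy $\epsilon/5$ suffices. All these states are pure. The state vector of the machine is thus determined by the displayed vectors and the history, on which the inputs were already allowed to depend.

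For the classical bound, take $2^{\Omega(N)}$ unit vectors at mutual distance at least $1$. Call a memory content good for $\mathbf w$ if, starting from it, the machine answers every first input correctly with probability above $1/2$. Each $\mathbf w$ needs a good content, since otherwise the adversary can keep the success probability at most $1/2$. No content is good for two of the vectors, because their correct answers on $(\mathbf w-\mathbf w')/\|\mathbf w-\mathbf w'\|$ differ by at least $1$. Hence there are $2^{\Omega(N)}$ contents.
\end{proof}

\subsection{Cost of the kernel matrix}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Suppose again that all tests are sound. Consider the run up to the first moment, if any, at which a learner runs out of rows or a chain is due for its $2^H$-th reset. We will show that there is no such moment. By Lemma~\ref{lem:chain}(a), a silent readout certifies the guess $g$ within $\epsilon$, while a click implies
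\begin{equation}
\sigma\big(\ip{\rho_i}{\rho_j}-g\big)\ge\epsilon/4 .
\label{eq:mistake}
\end{equation}

\emph{Corrections of one learner.} Let $G$ be the Gram matrix of the states assigned to learner $p$. Pad it with zeros to size $T_p$ and raise its diagonal entries to $1$. Then $G\ge0$ and $\tr G=T_p$. Consider
\[
\Psi(Y)=\tr e^Y-\tr(GY),\qquad \Psi(0)=T_p .
\]
In an eigenbasis of $Y$, the diagonal entries $x$ of $G$ are nonnegative and sum to $T_p$. The inequality $e^y-xy\ge x-x\ln x$ therefore gives $\Psi\ge T_p-T_p\ln T_p$.

By the Golden--Thompson inequality, a step $Y\mapsto Y+\eta Q$ with $Q$ of operator norm one changes $\Psi$ by at most
\[
\eta\tr\big((e^Y-G)Q\big)+\eta^2\tr(e^YQ^2).
\]
An off-diagonal step is made when the diagonal of $e^Y$ is at most $2$. By Eq.~\eqref{eq:mistake} the change is then at most $-\eta\epsilon/2+4\eta^2=-4\eta^2$. For a diagonal step it is at most $\eta-2(\eta-\eta^2)\le-4\eta^2$. The learner thus makes at most $64\epsilon^{-2}T_p\ln T_p\le mT_p$ steps. Consequently there are at most $mT_p$ readout clicks at level $p$, and no chain is reset more than $T<2^H$ times.

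\emph{Population of the levels.} There are at most $T_p$ chains at level $p$. By Lemma~\ref{lem:chain}(b) they have at most $2mT_p$ calibration clicks in total. Hence at most $3mT_p$ calls at level $p$ contain a click. To leave level $p$, a state must be the input of $6m$ such calls. At most $\lfloor T_p/2\rfloor=T_{p+1}$ states therefore reach level $p+1$, and no learner runs out of rows.

\emph{Clicks per state.} Since $T_H=0$, each count stays below $6mH$, and each state is the model of at most $H$ chains. By Lemma~\ref{lem:chain}(c), a state is involved in at most
\[
6mH\cdot5mH+2mH=O(\ell^6/\epsilon^4)
\]
clicks. There are at most $T^2+2mT$ calls, each with $O(mH)$ tests. We enforce these bounds by halting, as before. Lemma~\ref{lem:wear} then applies with $n=O(\ell^{3/2}\cdot\ell^3\epsilon^{-2}\cdot\ell^9\epsilon^{-6})=O(\ell^{14}\epsilon^{-8})$. The gate count follows from the number of tests. The learners compute $O(mT)$ exponentials of matrices of size at most $T$.
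\end{proof}

\subsection{Limits on reuse}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Restrict to a subspace, so that $N=20k_0k$. Let $\Delta_j=\binom{N+j-1}{j}$ be the dimension of the symmetric subspace of $j$ copies, and let $S$ be the set of indices whose estimates are below $1/2$.

In ensemble $0$, all $T+1$ states are independent and Haar random. Each overlap has mean $1/N$, so it is below $1/4$ with probability at least $1-4/N\ge4/5$. Ensemble $t$ is the same except that $\rho_t=\omega$. The assumed accuracy gives
\begin{equation}
\Pr\nolimits_0[t\in S]\ge\tfrac23\cdot\tfrac45=\tfrac8{15},
\qquad
\Pr\nolimits_t[t\in S]\le\tfrac13 .
\label{eq:ens}
\end{equation}
The average state $\varrho$ of ensemble $0$ is maximally mixed on the product of the $T+1$ symmetric subspaces, and we work on this product. The average state of ensemble $t$ is $\Theta_t\varrho$, where
\[
\Theta_t=\frac{\Delta_{k_0}\Delta_k}{\Delta_{k_0+k}}\,\Pi_t
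\]
and $\Pi_t$ symmetrises the copies of $\omega$ and $\rho_t$ together. In particular $0\le\Theta_t\le\Delta_k$.

We first bound $\Theta_t$ on product states, in the spirit of Ref.~\cite{all}. On a product of two symmetric unit vectors, a permutation that exchanges $j$ copies between them has as its expectation the overlap of their $j$-copy marginals. This is nonnegative, and equals $1$ for the $k_0!\,k!$ permutations with $j=0$. On every separable state, the expectation of $\Theta_t$ is therefore at least
\[
\frac{\Delta_{k_0}\Delta_k}{\Delta_{k_0+k}}\binom{k_0+k}{k}^{-1}
=\prod_{j=0}^{k-1}\frac{N+j}{N+k_0+j}
\ge1-\frac{k_0k}N=\frac{19}{20}.
\]

Next we use the de Finetti theorem of Ref.~\cite{ckmr}. If a state on $AB_1\cdots B_r$ is invariant under permutations of the $B_i$, each of dimension $\Delta$, then its marginal on $AB_1$ is within trace norm $4\Delta^2/r$ of a separable state. The least eigenvalue of $\sum_{t\in S}\Theta_t$ is attained on a state invariant under permutations of the inputs in $S$. Hence, for every set $S$,
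\[
\sum_{t\in S}\Theta_t\ge\tfrac{19}{20}|S|-4\Delta_k^3 .
\]

Let $M_S$ be the measurement operator for the outcome $S$, restricted to the support of $\varrho$. By Eq.~\eqref{eq:ens},
\[
\frac T3\ge\sum_t\Pr\nolimits_t[t\in S]
=\sum_S\tr\Big(M_S\sum_{t\in S}\Theta_t\,\varrho\Big)
\ge\frac{19}{20}\cdot\frac{8T}{15}-4\Delta_k^3
\ge\frac T2-4\Delta_k^3 .
\]
Thus $T\le24\Delta_k^3$. Finally, $\Delta_k\le(e(N+k)/k)^k\le(58k_0)^k$.
\end{proof}

\section{Conclusion}

A quantum regression model need not be retrained for each prediction. Polylogarithmically many copies of the training states support $T$ adaptive predictions, all of them accurate, with memory and time per prediction that are polylogarithmic in $T$ and logarithmic in the dimension. The inputs supply the material that the measurements use up, and the model itself takes part in only polylogarithmically many clicks. Since the number of copies does not depend on the dimension, the results also apply after any quantum feature map, such as the tensor powers that give polynomial kernels.

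The construction assumes noiseless quantum memory, and its exponents are too large for practical use. At fixed accuracy we have located the necessary number of copies between $\log T/\log\log T$ and $\log^{12}T$, and the exact power remains open. It is also open whether, for a fixed number $k$ of copies per input, a model of $k_0$ copies can reach the lifetime $k_0^{\Omega(k)}$ that Theorem~\ref{thm:limit} allows.

\end{document}
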